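# Riemannian Flow Matching across the Cut Locus

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian flow matching (RFM) generates samples on a manifold by integrating the mean velocity of minimizing geodesics from noise to data. These geodesics jump at the cut locus, and existing rates on compact manifolds assume a regularity of the velocity that has been verified only on spheres. We analyze the Euler sampler on every closed manifold. If the logarithms of the prior and data densities have gradient at most $L$ and Hessian at most $L^2$, then step size $h$ gives Total Variation (TV) error at most $C(d+L)^2h$, without early stopping. The constant depends only on bounds for the curvature and the injectivity radius, and it is polynomial in them under nonnegative curvature. For arbitrary data and a uniform prior we prove a dichotomy. If every cut point is conjugate, the early-stopped sampler converges in polynomially many steps, uniformly over the data. On every other closed manifold it fails to converge in TV for some two-point distribution, even with the exact velocity. Thus early stopping works on spheres and $\mathrm{SU}(n)$, and fails on tori and $\mathrm{SO}(3)$. An explicit smoothing of the data restores convergence on every closed manifold.

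## 1 Introduction

Riemannian flow matching (Chen and Lipman, 2024) joins a noise sample to a data sample by a minimizing geodesic, learns the conditional mean $v(t,x)$ of the geodesic velocity, and integrates this field. It needs neither heat kernels nor Brownian motion, and it is widely used on tori and rotation groups.

Guan, Balasubramanian and Ma (2026) proved the first TV rates for this sampler. On compact manifolds they assume that $v$ is $C^2$ with bounded derivatives. They verify this on the sphere, for data densities bounded above and below, and identify the cut locus as the obstacle elsewhere. This leaves two questions. Does RFM converge at a polynomial rate on a general closed manifold? And does early stopping remove the need for assumptions on the data, as it does for Gaussian flow matching and for Riemannian diffusion models? We answer both.

- **Smooth data.** On every closed manifold, $v$ is Lipschitz and the logarithm of the interpolating density is semiconcave, uniformly up to $t=1$. The Euler sampler is within $\varepsilon$ of the data law after $C(d+L)^2/\varepsilon$ steps (Theorem 1).
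- **Arbitrary data, early stopping.** The sampler converges for all data if and only if every geodesic minimizes up to its first conjugate point (Theorem 2). For compact symmetric spaces this means simple connectivity. On a flat torus with $n$ data points, the error is at least $1-1/n$ for every time grid that ends close enough to $1$ (Proposition 4.2).
- **Arbitrary data, smoothing.** After a random perturbation of the data of size $\delta$, $\widetilde O(Cd^2/(\delta^2\varepsilon))$ steps suffice on every closed manifold (Corollary 3.1).

**Related works.** Durmus, Noble and Pellerin (2026) justify the RFM ODE under the assumption that $v$ is locally Lipschitz, which they check on spheres and in Euclidean space. Cai, Zhao and Liu (2026) study the instability of the regression target at the cut locus and avoid it by changing the coupling. We keep the independent coupling. Riemannian diffusion models were analyzed by De Bortoli et al. (2022), and Xu et al. (2026) obtained polynomial TV bounds for arbitrary data with early stopping. Theorem 2 shows that the corresponding statement for RFM is false in general.

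In Euclidean space, Li et al. (2024) analyze deterministic samplers through one-step density ratios. Zhou et al. (2026) treat non-Gaussian priors with Lipschitz score, by summing one-step errors and restricting the Euler map to a set where it is injective. We use these devices. The conditional laws of RFM, however, have moving boundaries and no Lipschitz score.

On the geometric side, Itoh and Tanaka (2001) and Li and Nirenberg (2005) proved that the cut time is Lipschitz. Castelpietra and Rifford (2010) used upper barriers to reprove this and to show that the conjugate time is semiconcave. Figalli, Rifford and Villani (2011) studied semiconvexity of injectivity domains on surfaces. We need a second-order barrier for the cut time with dimension-free constants, and prove it in Appendix C.

## 2 Basics and Problem Formulation

### 2.1 Riemannian Geometry Basics

Throughout, $M$ is a smooth, closed, connected Riemannian manifold of dimension $d\ge2$, with distance $\operatorname{dist}$ and curvature tensor $R$. Densities are taken with respect to volume. Tensors carry their operator norms, and $\|\cdot\|_*$ is the nuclear norm. A function $u$ is *$\lambda$-semiconcave* if $u(\gamma(s))-\lambda s^2$ is concave along every unit-speed geodesic $\gamma$.

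The *cut time* of a geodesic is the last time up to which it minimizes. It is continuous in the initial condition. At that time the geodesic reaches its *cut point*, which is either conjugate to the starting point along the geodesic, or joined to it by a second minimizing geodesic. We say that *every cut point is conjugate* if the first alternative holds along every geodesic. We write $J_y(\xi)=|\det(d\operatorname{Exp}_y)_\xi|$.

### 2.2 Riemannian Flow Matching

Let $X_0\sim\pi_0$ and $X_1\sim\pi_1$ be independent, with $\pi_0$ absolutely continuous. Set
$$X_t=\operatorname{Exp}_{X_0}(t\operatorname{Log}_{X_0}X_1),\qquad v(t,x)=\mathbb E[\dot X_t\mid X_t=x].$$
Let $\pi_t$ and $p_t$ be the law and density of $X_t$. Take a grid $0=t_0<\dots<t_N=T\le1$, with steps $h_k=t_{k+1}-t_k$ and mesh $h=\max_kh_k$. Given an estimate $\hat v$ of $v$, the Euler sampler is
$$Y_0\sim\pi_0,\qquad Y_{k+1}=F_k(Y_k),\qquad F_k(x)=\operatorname{Exp}_x\big(h_k\hat v(t_k,x)\big).$$
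The law of $Y_N$ is denoted $\hat\pi_T$. Rescaling the metric changes neither the sampler nor TV, so we normalize $\operatorname{diam}M=1$.

When $\pi_0$ is uniform and $t<1$, the density of $X_t$ given $X_1=y$ is
$$q_t(x\mid y)=\frac{J_y(\xi/(1-t))}{\operatorname{vol}(M)(1-t)^dJ_y(\xi)},\qquad \xi=\operatorname{Log}_yx,\tag{1}$$
if $1/(1-t)$ is smaller than the cut time of $u\mapsto\operatorname{Exp}_y(u\xi)$, and is zero otherwise. Then
$$p_t(x)=\int q_t(x\mid y)\,d\pi_1(y),\qquad p_t(x)v(t,x)=\int q_t(x\mid y)\frac{\operatorname{Log}_xy}{1-t}\,d\pi_1(y).\tag{2}$$
We set $v=0$ where $p_t=0$. Always $\|v\|\le1$.

## 3 Total Variation Rates: Closed Manifolds

**Assumption 1 (Geometry).** For some $\Lambda\ge2$ and $\kappa\ge0$, we have $\operatorname{inj}M\ge1/\Lambda$, $\operatorname{Sec}\ge-\kappa^2$, and $\|\nabla^jR\|\le\Lambda^{j+2}$ for $0\le j\le6$.

Every closed manifold satisfies this assumption, which only names the parameters. Put $\Gamma=\Lambda e^\kappa$. **The letter $C$ denotes a constant in $[1,\Gamma^a]$, where the exponent $a$ is universal.** It may change from line to line and has no further dependence on $d$. We do not optimize $a$.

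Spheres, the torus $\mathbb R^d/\mathbb Z^d$ and $\mathrm{SO}(3)^n$ all have $\kappa=0$, with $\Lambda=O(1)$, $O(\sqrt d)$ and $O(\sqrt n)$ respectively. In negative curvature our constants are exponential in $\kappa$.

**Assumption 2 (Densities).** The densities $p_0,p_1$ are positive and $C^2$, with $\|\operatorname{grad}\log p_i\|\le L$ and $\|\nabla^2\log p_i\|\le L^2$. We write $\ell=d+L$.

**Assumption 3 (Learned field).** Each $\hat v(t_k,\cdot)$ is Lipschitz, with $\|\hat v\|\le2$ and $\|\nabla\hat v\|_*\le K$. The errors $e_k=(\hat v-v)(t_k,\cdot)$ satisfy
$$\sum_kh_k\,\mathbb E\|e_k(X_{t_k})\|\le\varepsilon_0,\qquad \sum_kh_k\,\mathbb E|\operatorname{div}e_k(X_{t_k})|\le\varepsilon_1 .$$

Nothing is assumed about $v$. By Proposition 5.1, $v$ itself satisfies Assumption 3 with $K=C\ell$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $T\le1$.*

*(a) If $\hat v=v$ and $h\le1/(C\ell)$, then $\pi_T(E)\le e^{C\ell^2h}\,\hat\pi_T(E)$ for every Borel set $E$. In particular,*
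$$\max\{\mathrm{TV}(\pi_T,\hat\pi_T),\ \mathrm{KL}(\pi_T\,\|\,\hat\pi_T)\}\le C(d+L)^2h .$$

*(b) Under Assumption 3, for every grid,*
$$\mathrm{TV}(\pi_T,\hat\pi_T)\le C(\ell+K)^2h+C\ell\,\varepsilon_0+\varepsilon_1 .$$

On the sphere, Guan et al. (2026) obtain $O(d^2/(\varepsilon(1-T)))$ steps, with a constant that depends on $\max p_1/\min p_1$. Theorem 1 has the same power of $d$, holds on all closed manifolds, and allows $T=1$. It uses $L$ in place of the density ratio. Proposition 4.2(b) shows that the ratio alone gives no rate on a torus.

Theorem 1 also covers arbitrary data after smoothing. Fix $\delta>0$ and an integer $m$, and let $U\in T_{X_1}M$ have density proportional to $(1-\|u\|^2)_+^m$. Replace $X_1$ by $\operatorname{Exp}_{X_1}(\delta U)$ with probability $1-\delta$, and by a uniform point otherwise. Call the resulting law $\pi_1^\delta$. This coupling shows that $W_1(\pi_1,\pi_1^\delta)\le2\delta$.

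**Corollary 3.1.** *Let $\pi_1$ be any probability measure and $\delta\le1/C$. There is $m=O(d\log(\Gamma/\delta))$ for which $\pi_1^\delta$ satisfies Assumption 2 with $L=Cm/\delta$. With the uniform prior and the exact field for $\pi_1^\delta$, the Euler sampler therefore achieves $\mathrm{TV}(\pi_1^\delta,\hat\pi_1)\le\varepsilon$ in $Cd^2\log^2(1/\delta)/(\delta^2\varepsilon)$ steps.*

## 4 Total Variation Rates: Early Stopping

The usual treatment of singular data is to stop at $T<1$ and compare with $\pi_T$. In this section $\pi_0$ is uniform and $\hat v=v$.

**Theorem 2.** *Let $M$ satisfy Assumption 1.*

*(a) Suppose that every cut point is conjugate. For each $T\in[\frac12,1)$ and $\varepsilon\in(0,1)$ there is a grid with mesh at most $\varepsilon$ and*
$$N\le\Big(\frac{\Gamma d}{\varepsilon(1-T)}\Big)^{a}$$
*steps, with $a$ universal, such that $\mathrm{TV}(\pi_T,\hat\pi_T)\le\varepsilon$ for every probability measure $\pi_1$.*

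*(b) Otherwise there are a two-point distribution $\pi_1$ and constants $c_*,h_*>0$ such that $\mathrm{TV}(\pi_T,\hat\pi_T)\ge c_*$ for every $T\in[\frac12,1)$ and every grid with mesh at most $h_*$.*

Part (b) does not depend on how $v$ is defined where $p_t=0$. It concerns TV and does not rule out weak convergence.

**Corollary 4.1.** *Case (b) holds whenever $M$ is not simply connected. A compact symmetric space is in case (a) if and only if it is simply connected.*

**Proof.** Take a shortest noncontractible loop at a point, of length $2b$. It lifts to a minimizing geodesic of the universal cover, so it has no conjugate point before time $2b$. In $M$ its cut time is at most $b$. Conversely, in a compact simply connected symmetric space, the cut point along each geodesic is the first conjugate point (Crittenden, 1962). ∎

For example, $\mathrm{SO}(3)$ is in case (b), while its double cover, the unit quaternions, is in case (a). On tori the error can be close to $1$.

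**Proposition 4.2.** *Let $M=\mathbb R^d/\mathbb Z^d$.*

*(a) Let $\pi_1$ be uniform on $n$ points whose pairwise $\ell^\infty$ distances are at least $1-T>0$. Then $\mathrm{TV}(\pi_T,\hat\pi_T)\ge1-1/n$ for every grid.*

*(b) Let $p_1(x)=1+\frac12\cos(4\pi nx_1)$, and use steps of size $1/n$. Then $\mathrm{TV}(\pi_T,\hat\pi_T)\ge1/16$ at every grid time $T\in[\frac12,1]$.*

## 5 Proof Sketch and Intermediate Results

Pushforward does not increase TV, so
$$\mathrm{TV}(\pi_T,\hat\pi_T)\le\sum_k\mathrm{TV}\big(\pi_{t_{k+1}},(F_k)_\#\pi_{t_k}\big).\tag{3}$$
A second-order expansion of each term would require two-sided bounds on second derivatives. We show that the cut locus preserves a one-sided bound, and that this side suffices.

### 5.1 Density and Vector Field Regularity

**Proposition 5.1.** *Under Assumptions 1 and 2, $\log p_t(x)$ is $C\ell$-Lipschitz and $C\ell^2$-semiconcave on $[0,1]\times M$. The field $v$ is $C\ell$-Lipschitz on $[0,1]\times M$, and $\|\nabla v(t,\cdot)\|_*\le C\ell$ almost everywhere, for every $t$.*

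In particular, the RFM ODE is well posed. For the proof, we write $p_t(x)$ as an integral over the velocities of minimizing geodesics that pass through $x$ at time $t$. In polar coordinates the cut locus appears only as the upper limit of a radial integral, and this limit has upper barriers of bounded curvature. The integrand degenerates at conjugate points. There it is the determinant of a radially decreasing positive matrix, so its derivatives are dominated by radial derivatives, which can be integrated by parts.

### 5.2 Discretization Analysis

**Lemma 5.2.** *Let Assumptions 1–3 hold and $h_k\le1/(C(\ell+K))$. Put $\Xi_k=\operatorname{div}e_k+\langle\operatorname{grad}\log p_{t_k},e_k\rangle$. For every Borel set $E$,*
$$\pi_{t_{k+1}}(E)\le\int_{F_k^{-1}(E)}\exp\big(h_k\Xi_k+C(\ell+K)^2h_k^2\big)\,d\pi_{t_k}.$$

Semiconcavity bounds $p_{t_{k+1}}(F_k)|\det dF_k|$ from above. An upper bound becomes an inequality between measures as soon as $F_k$ is surjective, which on a closed manifold holds for topological reasons.

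### 5.3 Singular Data

The support of $q_t(\cdot\mid y)$ shrinks with $t$. By (1), the density vanishes continuously at a boundary point exactly when the corresponding cut point is conjugate. In that case $q$ satisfies a Harnack inequality, and only boundedly many steps at each location see the boundary. Otherwise $v$ can jump. Mass should then change its density on crossing the jump, but the Jacobian of the Euler map sees only the smooth pieces of $v$. This discrepancy does not shrink with the mesh.

## References

- W. Cai, Z. Zhao and N. Liu. Straight flows on curved spaces: optimal couplings and spectral chords for Riemannian flow matching. arXiv:2612.10304, 2026.
- M. Castelpietra and L. Rifford. Regularity properties of the distance functions to conjugate and cut loci for viscosity solutions of Hamilton–Jacobi equations and applications in Riemannian geometry. *ESAIM: COCV* 16, 2010.
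- J. Cheeger and D. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.
- R. T. Q. Chen and Y. Lipman. Flow matching on general geometries. *ICLR*, 2024.
- D. Cordero-Erausquin, R. McCann and M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.* 146, 2001.
- R. Crittenden. Minimum and conjugate points in symmetric spaces. *Canad. J. Math.* 14, 1962.
- V. De Bortoli, E. Mathieu, M. Hutchinson, J. Thornton, Y. W. Teh and A. Doucet. Riemannian score-based generative modelling. *NeurIPS*, 2022.
- A. Durmus, M. Noble and T. Pellerin. Sampling from multi-modal distributions on Riemannian manifolds with training-free stochastic interpolants. arXiv:2602.00641, 2026.
- J. Eichhorn. The boundedness of connection coefficients and their derivatives. *Math. Nachr.* 152, 1991.
- A. Figalli, L. Rifford and C. Villani. Tangent cut loci on surfaces. *Differential Geom. Appl.* 29, 2011.
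- Y. Guan, K. Balasubramanian and S. Ma. Total variation rates for Riemannian flow matching. arXiv:2602.05174, 2026.
- J. Itoh and M. Tanaka. The Lipschitz continuity of the distance function to the cut locus. *Trans. Amer. Math. Soc.* 353, 2001.
- M. Lezcano-Casado. Curvature-dependant global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517, 2020.
- G. Li, Y. Wei, Y. Chi and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
- Y. Y. Li and L. Nirenberg. The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton–Jacobi equations. *Comm. Pure Appl. Math.* 58, 2005.
- X. Xu, Z. Zhang, Y. Nakahira, G. Qu and Y. Chi. Polynomial convergence of Riemannian diffusion models. arXiv:2601.02499, 2026.
- Y. Zhou, L. Zheng, Y. Chen and G. Li. Flow matching from non-Gaussian sources: a theory of efficient sampling. arXiv:2611.26407, 2026.

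# Appendix

## A Additional Background for Riemannian Geometry

We use the Rauch, Hessian and Toponogov comparison theorems; see Cheeger and Ebin (1975).

Along a geodesic $\sigma$ of speed at most $1$, write the Jacobi equation in a parallel orthonormal frame. Let $A(a,\cdot)$ and $P(a,\cdot)$ be its matrix solutions with $(A,A')=(0,I)$ and $(P,P')=(I,0)$ at time $a$. Where $A(a,b)$ is invertible, the matrices $S^-=A'A^{-1}$ and $S^+=A^{-1}P$ are symmetric. The Wronskian identity $A'^{\top}P-A^\top P'=I$ and the identity $\partial_aA=-P$ give
$$A^{-\top}=S^-P-P',\qquad \partial_bS^+=-(A^\top A)^{-1},\qquad \partial_aS^-=(AA^\top)^{-1}.\tag{4}$$
For $a<m<b$, restarting the equation at $m$ gives
$$A(a,b)=A(m,b)\,H\,A(a,m),\qquad H=S^-(a,m)+S^+(m,b).\tag{5}$$
A factorization of this kind is used by Cordero-Erausquin et al. (2001).

**Lemma A.1.** *Let $\sigma$ minimize on $[\alpha,\beta]$, with $\beta-\alpha\le1$, and let all times lie in this interval.*

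1. *The matrices $A,A',P,P'$ have norm at most $C$.*
2. *In (5), $H\succeq0$.*
3. *If $a<b$ and $\delta=(\beta-\alpha)-(b-a)>0$, then $S^\pm(a,b)\preceq(\kappa+\frac1{b-a})I$ and $\|A(a,b)^{-1}\|\le C(\frac1{b-a}+\frac1\delta)$.*

**Proof.** Rauch's theorem gives $\|A(a,b)\|\le e^\kappa|b-a|$. If $\beta-\alpha\le1/\Lambda$, Grönwall's inequality bounds $P$. Otherwise choose $a'$ with $|a-a'|=1/(2\Lambda)$. Then $\|A(a',a)^{-1}\|\le C$, and
$$P(a,\cdot)=\big[A(a',\cdot)-A(a,\cdot)A'(a',a)\big]A(a',a)^{-1}.$$
Integrating the Jacobi equation bounds $A'$ and $P'$. This proves item 1.

The matrix $H$ represents the index form on Jacobi fields that are broken at $m$ and vanish at $a$ and $b$. This proves item 2.

The upper bound in item 3 is Hessian comparison. Reversing $\sigma$ if necessary, assume $\beta-b\ge\delta/2$. Then $S^-(a,b)\succeq-S^+(b,\beta)\succeq-(\kappa+2/\delta)I$, and (4) bounds $A^{-1}$. ∎

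The next bounds are standard in bounded geometry (compare Eichhorn, 1991; Lezcano-Casado, 2020). We include the argument to show that $d$ does not enter.

**Lemma A.2.**

1. *Let $x_s$ be a geodesic of speed at most $1$ with a parallel orthonormal frame $U_s$. Let $\xi(s)\in\mathbb R^d$ and its first two derivatives have norm at most $1$. Put $\sigma_s(u)=\operatorname{Exp}_{x_s}(uU_s\xi(s))$, and transport $U_s$ along $\sigma_s$. Suppose $\sigma_0$ minimizes on an interval of length at most $1$ containing $0$. Then, at $s=0$ and for times in this interval, the first and second covariant derivatives of $\sigma_s,\sigma_s',A,A',P$ in $s$ and the time variables are bounded by $C$.*
2. *There is $\rho\in[1/C,1/(8\Lambda)]$ with the following properties. In normal coordinates on balls of radius $4\rho$, the metric lies between $\frac12I$ and $2I$, and its derivatives up to order $5$ are bounded by $C$. If $\operatorname{dist}(x,y)\le\rho$, the derivatives up to order $4$ of $(u,w)\mapsto\operatorname{dist}(\operatorname{Exp}_xu,\operatorname{Exp}_yw)^2$ are bounded by $C$ on $\|u\|,\|w\|\le\rho$.*

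**Proof.** Let $U(s,u)$ be the transported frame, $Y=U^{-1}\partial_s\sigma$ and $\Omega=U^{-1}D_sU$. Let $\mathsf R_j$ be the components of $\nabla^jR$ in this frame. Then
$$\partial_uY=\partial_s\xi+\Omega\xi,\qquad\partial_u\Omega=\mathsf R_0(\xi,Y),\qquad\partial_s\mathsf R_j=\mathsf R_{j+1}(Y,\cdot)+\Omega\cdot\mathsf R_j,$$
where $\Omega$ acts on each slot of $\mathsf R_j$ in turn.

The pair $(Y,\Omega\xi)$ solves the first-order Jacobi system with a source. Duhamel's formula and Lemma A.1(1) bound it, and integration then bounds $\Omega$. Each $s$-derivative solves the same system, with sources that are compositions of quantities already bounded. No traces occur, so every operator norm is at most $C$. This also bounds the derivatives of the coefficient of the Jacobi equation. Another use of Duhamel's formula gives item 1.

For item 2, keep $x_s$ fixed and take $\xi(s)$ affine and short. Then $Y(s,1)$ represents $d\operatorname{Exp}$, and the same induction bounds the derivatives of the metric. The bounds on the squared distance follow from the geodesic equation in the chart and the inverse function theorem. Both are estimates in operator norm. ∎

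## B Proof of Main Theorem

Here we assume Proposition 5.1, which is proved in Appendix C.

### B.1 Proof of Lemma 5.2

Write $t=t_k$, $h=h_k$, $F=F_k$ and $u=\log p$. By semiconcavity, $u$ has one-sided directional derivatives $u'(\alpha,w)$ at $(t,x)$ for $\alpha\ge0$, and they are superadditive in $(\alpha,w)$.

For smooth $\varphi$ and every $t$, we have $\frac d{dt}\mathbb E\varphi(X_t)=\int\langle\operatorname{grad}\varphi,v\rangle p_t$. Dominated convergence therefore gives, for almost every $x$,
$$u'(1,0)=-\operatorname{div}v-\langle\operatorname{grad}u,v\rangle .$$
Where $u(t,\cdot)$ is differentiable, superadditivity gives $u'(1,w)\le u'(1,0)+\langle\operatorname{grad}u,w\rangle$. Taking $w=\hat v(t,x)$ and using semiconcavity,
$$\log\frac{p_{t+h}(F(x))}{p_t(x)}\le h\big(-\operatorname{div}v+\langle\operatorname{grad}u,e_k\rangle\big)+C\ell^2h^2 .\tag{6}$$

Along $s\mapsto\operatorname{Exp}_x(sh\hat v)$, $s\in[0,1]$, we have $dF=P+hA\nabla\hat v$, where $\|P-I\|,\|A-I\|\le Ch^2$. Thus $dF=I+h\nabla\hat v+Q$ with $\|Q\|_*\le Cdh^2$. Applying $\log\lambda\le\lambda-1$ to squared singular values shows that every matrix $Z$ satisfies $\log|\det(I+Z)|\le\operatorname{tr}Z+\frac12\|Z\|_F^2$. Hence
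$$\log|\det dF|\le h\operatorname{div}\hat v+C(\ell+K)^2h^2 .\tag{7}$$

The map $F$ is Lipschitz and homotopic to the identity. Its degree modulo $2$ is one, so it is surjective. By the area formula,
$$\pi_{t+h}(E)\le\int_E\#F^{-1}(y)\,p_{t+h}(y)\,dy=\int_{F^{-1}(E)}p_{t+h}(F(x))\,|\det dF(x)|\,dx .$$
Now insert (6) and (7). ∎

### B.2 Proof of Theorem 1

For (a), $\Xi_k=0$ and $K\le C\ell$, so $\pi_{t_{k+1}}\le e^{C\ell^2h_k^2}(F_k)_\#\pi_{t_k}$. Compose these inequalities and use $\sum_kh_k^2\le h$.

For (b), we may assume $h\le1/(C(\ell+K))$, since the bound is otherwise trivial. As $|\Xi_k|\le C(\ell+K)$, the exponent $y$ in Lemma 5.2 satisfies $|y|\le C(\ell+K)h_k\le1$. Using $(e^y-1)_+\le|y|+y^2$, we get
$$\mathrm{TV}\big(\pi_{t_{k+1}},(F_k)_\#\pi_{t_k}\big)\le h_k\,\mathbb E|\Xi_k(X_{t_k})|+C(\ell+K)^2h_k^2 .$$
Sum by (3), and use $\|\operatorname{grad}\log p_t\|\le C\ell$. ∎

### B.3 Proof of Corollary 3.1

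Let $\delta\le\rho$. Given $X_1=y$, the density of $\operatorname{Exp}_y(\delta U)$ is $w\psi^m$, where $\psi=(1-\operatorname{dist}(\cdot,y)^2/\delta^2)_+$ and $w$ is a constant divided by $J_y\circ\operatorname{Log}_y$. By Lemma A.2(2), the first two derivatives of $\log w$ are at most $Cd$. So for $m\ge\max(d,3)$,
$$\|\nabla^i(w\psi^m)\|\le(Cm/\delta)^i\,w\psi^{m-2},\qquad i=1,2.$$

Let $\omega_d$ be the volume of the Euclidean unit ball. We have $\int(1-\|u\|^2)_+^m\,du\ge\omega_d2^{-d}(3/4)^m$ and $J_y\ge2^{-d}$, and volume comparison gives $\operatorname{vol}M\le\omega_de^{\kappa d}$. Hence
$$w\operatorname{vol}M\le(4e^\kappa/\delta)^d(4/3)^m .$$
Choose $m=O(d\log(\Gamma/\delta))$ so that $2^{-m}w\le\delta/\operatorname{vol}M$. Treating $\psi\ge\frac12$ and $\psi<\frac12$ separately gives $w\psi^{m-2}\le4(w\psi^m+\delta/\operatorname{vol}M)$. Integrating in $y$ yields $\|\nabla^ip_1^\delta\|\le(Cm/\delta)^ip_1^\delta$. Now apply Theorem 1(a). ∎

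## C Regularity Results across the Cut Locus

For $t\in[0,1]$, a unit vector $\theta\in T_xM$ and $r>0$, consider the geodesic
$$\gamma(\tau)=\operatorname{Exp}_x\big((\tau-t)r\theta\big),\qquad\tau\in[0,1].$$
These segments are nested as $r$ increases. So $\gamma$ minimizes exactly when $r\le c(t,x,\theta)$, for a number $c\in[1/\Lambda,1]$. The condition $r\le c$ is closed. The condition $r<c$ says that $\gamma$ ends before its cut time, and is open. Thus $c$ is continuous.

Let $J(\gamma)=\det(d\operatorname{Exp}_{\gamma(0)})_{\gamma'(0)}$, computed in a parallel frame. The pair $(X_0,\operatorname{Log}_{X_0}X_1)$ has density $p_0(\gamma(0))p_1(\gamma(1))J(\gamma)$ on minimizing geodesics, with respect to Liouville measure on $TM$. The geodesic flow preserves this measure. Put
$$f=p_0(\gamma(0))\,p_1(\gamma(1))\,J(\gamma)\,r^{d-1},\qquad G=\int_0^cf\,dr,\qquad G^1=\int_0^crf\,dr .$$
Then
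$$p_t(x)=\int G(t,x,\theta)\,d\theta,\qquad p_t(x)v(t,x)=\int G^1(t,x,\theta)\,\theta\,d\theta .\tag{8}$$

Call a curve $(t_s,x_s,\theta_s)$, defined for $s$ near $0$, *admissible* if $t_s\in[0,1]$ is affine, $x_s$ is a geodesic, and $\theta_s$ traces a great circle in a parallel frame along $x_s$. All three speeds must be at most $1$, and may be zero. Along such a curve we write $\gamma_{s,r}$, $c(s)$, $f(s,r)$, $G(s)$ and $G^1(s)$. The letters $c$ and $t$ denote the values at $s=0$.

### C.1 The Upper Limit

**Lemma C.1.** *There is $|\mu|\le C$ such that $c(s)\le c+\mu s+Cs^2$ for all small $s$.*

**Proof.** Let $n=\lceil2/\rho\rceil$, $\tau_i=i/n$ and $y_i=\gamma_{0,c}(\tau_i)$. For $u=(u_0,\dots,u_n)$ with $\max_i\|u_i\|\le\rho$, let
$$\mathcal E(u)=\frac n2\sum_{i<n}\operatorname{dist}(\operatorname{Exp}_{y_i}u_i,\operatorname{Exp}_{y_{i+1}}u_{i+1})^2$$
be the energy of the broken geodesic with these nodes. Put $u_i(s,r)=\operatorname{Log}_{y_i}\gamma_{s,r}(\tau_i)$. By Lemma A.2, the derivatives of $\mathcal E$ up to order $4$ are at most $C$. Also, on a fixed convex neighborhood $\mathcal N$ of $(0,c)$, we have $\|u_i\|\le\rho/4$, and the first two derivatives of $u$ are at most $C$.

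Take $r'>c$ close to $c$. Then $\gamma=\gamma_{0,r'}$ does not minimize. Let $\eta$ be a minimizing geodesic with the same endpoints, and set
$$\zeta=\max_i\operatorname{dist}(\gamma(\tau_i),\eta(\tau_i))>0,\qquad w_j=\eta'(j)-\gamma'(j)\quad(j=0,1).$$
Toponogov's hinge comparison with curvature $-\kappa^2$ requires only one side of the hinge to minimize. Applied at each endpoint, it gives
$$\zeta\le C\min(\|w_0\|,\|w_1\|).\tag{9}$$

We now extend $\eta$ to a family of competitors with the same endpoints as $\gamma_{s,r}$. Let $\phi(s,r)$ be the energy of the competitor minus that of $\gamma_{s,r}$. We choose the family so that
$$\|D\phi\|+\|D^2\phi\|\le C\zeta^2\quad\text{on }\mathcal N.\tag{10}$$

If $\zeta>\rho/4$, keep the interior nodes $\eta(\tau_i)$ fixed and move only the two endpoints. The derivatives of $\phi$ are at most $C$, which gives (10).

If $\zeta\le\rho/4$, put $z_i=\operatorname{Log}_{y_i}\eta(\tau_i)-u_i(0,r')$, and use the nodes $u(s,r)+z$. Here $z_0=z_n=0$ and $\|z_i\|\le2\zeta$. Since $\gamma_{s,r}$ is a geodesic, $D\mathcal E(u(s,r))[z]=0$ for all $(s,r)$. Therefore
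$$\phi(s,r)=\int_0^1(1-\lambda)\,D^2\mathcal E\big(u(s,r)+\lambda z\big)[z,z]\,d\lambda,$$
and (10) follows by differentiation.

In both cases $\phi(0,r')<0$. Since $\|\eta'\|<\|\gamma'\|$, we have $\langle w_j,\gamma'(j)\rangle\le-\frac12\|w_j\|^2$. The first variation formula and (9) then give
$$\partial_r\phi(0,r')=\frac{(1-t)\langle w_1,\gamma'(1)\rangle+t\langle w_0,\gamma'(0)\rangle}{r'}\le-\frac{\zeta^2}C .$$
Thus on $\mathcal N$,
$$\zeta^{-2}\phi(s,r)<\alpha s-\beta(r-r')+C\big(s^2+(r-r')^2\big),\qquad|\alpha|\le C,\quad\beta\ge1/C .$$
The right side is nonpositive at $r=r'+(\alpha/\beta)s+C's^2$, for a larger constant $C'$ of the same type and for $s$ in an interval independent of $r'$. At that point $\gamma_{s,r}$ does not minimize, so $c(s)<r$. Let $r'\downarrow c$ along a sequence for which $\alpha/\beta$ converges. ∎

A continuous function of one variable that has such a barrier at every point is $C$-semiconcave and $C$-Lipschitz. In particular, $c(s)$ is $C$-Lipschitz.

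### C.2 The Radial Integral

**Lemma C.2.** *At $s=0$,*
$$f(0,c)+\int_0^c|\partial_sf|\,dr\le C\ell\,G(0),\qquad\|Df(0,c)\|+\int_0^c|\partial_s^2f|\,dr\le C\ell^2G(0).$$

**Proof.** Use the unit-speed geodesic $u\mapsto\operatorname{Exp}_{x_s}(u\theta_s)$, with endpoints $a=-t_sr$ and $b=(1-t_s)r$. Then $J=\det(A(a,b)/r)$.

Suppose first that $r\le7c/8$. Lemma A.1(3) bounds the inverse of $A(a,b)/r$ by $C$. Lemma A.2(1), applied at speed $r$, bounds its $s$-derivatives by $C$. Hence the first two $s$-derivatives of $\log J$ are at most $Cd$, and $|\partial_s^if|\le C\ell^if$ for $i=1,2$.

For $r\in[3c/4,c]$, apply (5) at the fixed time $m=(\frac12-t)c$. Both $m-a$ and $b-m$ lie in $[c/4,c/2]$, so the two outer factors have inverses bounded by $C$. We obtain
$$f=W\Delta,\qquad\Delta=\det H,\qquad W>0,\qquad\|D^iW\|\le C\ell^iW\quad(i=1,2).$$
Here $H\succeq0$, and its first two derivatives are at most $C$. By (4), $Y:=-\partial_rH\succeq I/C$. So every first or second derivative $X$ of $H$ satisfies $-CY\preceq X\preceq CY$.

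The forms $D\det_H$ and $D^2\det_H$ are nonnegative on positive semidefinite arguments. Indeed, by congruence and continuity it suffices to take $H=I$, where they equal $\operatorname{tr}X$ and $\operatorname{tr}X\operatorname{tr}X'-\operatorname{tr}(XX')$. Set
$$\Delta_1=D\det{}_H[Y]=-\partial_r\Delta\ge0,\qquad\Delta_2=D^2\det{}_H[Y,Y]\ge0 .$$
Writing $2X=(CY+X)-(CY-X)$ gives
$$|\partial_s\Delta|\le C\Delta_1,\qquad|\partial_s^2\Delta|\le C(\Delta_1+\Delta_2),\qquad\Delta_2\le\partial_r^2\Delta+C\Delta_1 .\tag{11}$$

Let $V=\chi W$, where the cutoff $0\le\chi(r)\le1$ vanishes near $3c/4$, equals $1$ on $[7c/8,c]$, and has two derivatives bounded by $C$. Integrating by parts on $[3c/4,c]$,
$$(V\Delta)(c)+\int V\Delta_1=\int V'\Delta\le C\ell\,G(0),$$
$$(V\Delta_1)(c)+\int V\partial_r^2\Delta=-(V'\Delta)(c)+\int V''\Delta\le C\ell^2G(0).$$
The second estimate uses the first. Together with (11), they give $(V\Delta_1)(c)+\int V\Delta_2\le C\ell^2G(0)$. The lemma follows, because on $[7c/8,c]$
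$$\|Df\|\le CV(\ell\Delta+\Delta_1),\qquad|\partial_s^2f|\le CV(\ell^2\Delta+\ell\Delta_1+\Delta_2).\qquad∎$$

### C.3 Proof of Proposition 5.1

Let $\bar c(s)=c+\mu s+Cs^2$ be the barrier from Lemma C.1, and put $\bar G(s)=\int_0^{\bar c(s)}f\,dr$. This function is $C^2$ and equals $G$ at $0$. By Lemma C.2,
$$|\bar G'(0)|\le C\ell\,G(0),\qquad|\bar G''(0)|\le C\ell^2G(0).$$
The interval $[c(s),\bar c(s)]$ lies within $C|s|$ of $c$. Since $f(0,c)\ge0$, on this interval $f\ge-C\ell^2G(0)|s|$ for small $s$. Hence $G(s)\le\bar G(s)+C\ell^2G(0)s^2$, and so
$$\log G(s)\le\log G(0)+\nu s+C\ell^2s^2,\qquad|\nu|\le C\ell .\tag{12}$$
Such a barrier exists at every interior point of every admissible curve. Thus $\log G$ is $C\ell$-Lipschitz and $C\ell^2$-semiconcave along these curves. In particular, (12) holds for all $s$, with $\nu$ the right derivative.

Take $\theta_s$ parallel and integrate in $\theta$, using (8). Under the probability measure proportional to $G(0)\,d\theta$, Hoeffding's lemma gives $\log\mathbb Ee^{\nu s}\le s\,\mathbb E\nu+C\ell^2s^2$. So $\log p$ satisfies a bound of the form (12) along every geodesic of $[0,1]\times M$. This proves the assertions about $\log p$.

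Lemma C.2 and the Lipschitz bound on $c$ give $|G^1(s)-G^1(0)|\le C\ell\,G(0)|s|$ for small $s$. By (8), $v$ is $C\ell$-Lipschitz.

Finally, nearby points of the unit tangent bundle are joined by admissible curves of comparable length. So $G^1(t,\cdot)$ is Lipschitz on that bundle, and its horizontal gradient $\nabla^{\rm hor}G^1$ has norm at most $C\ell G$. For almost every $x$,
$$p_t\nabla v=\int\theta\otimes\nabla^{\rm hor}G^1\,d\theta-v\otimes\operatorname{grad}p_t .$$
The right side is a combination of rank-one operators of total norm at most $C\ell p_t$. Hence $\|\nabla v\|_*\le C\ell$. ∎

## D Early Stopping: Proof of Theorem 2(a)

Take a first step of size $\tau=\varepsilon/(Cd)$, followed by equal steps of size $h$. Put $T'=(1+T)/2$. In this appendix, $\bar C$ denotes a constant bounded by a universal power of $\Gamma d/(\tau(1-T))$.

We will twice use the convexity of $\frac12\operatorname{dist}(\cdot,z)^2$ near $z$. If $x\ne x'$ are within $1/C$ of $z$, and $e$ is the unit tangent of the geodesic from $x$ to $x'$, then
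$$\langle\operatorname{Log}_{x'}z,e\rangle-\langle\operatorname{Log}_xz,e\rangle\le-\tfrac12\operatorname{dist}(x,x').\tag{13}$$

Along $u\mapsto\operatorname{Exp}_y(u\operatorname{Log}_yx)$, with $\beta=1/(1-t)$, formula (1) reads
$$q_t(x\mid y)=\frac{\det A(0,\beta)}{\operatorname{vol}(M)\det A(0,1)}\le\frac{e^{d(1+\kappa)(\beta-1)}}{\operatorname{vol}M}\tag{14}$$
wherever $q_t>0$. The inequality follows from $\partial_\beta\log\det A=\operatorname{tr}S^-$ and Hessian comparison.

### D.1 The First Step

The function $\Phi=\frac12\int\operatorname{dist}(\cdot,y)^2d\pi_1(y)$ is $C$-semiconcave, and $v(0,\cdot)=-\operatorname{grad}\Phi$ almost everywhere. On this set of full measure,
$$\langle v(0,x'),e\rangle-\langle v(0,x),e\rangle\ge-C\operatorname{dist}(x,x').$$
If $F_0(x)=F_0(x')$, then (13) bounds the left side by $-\operatorname{dist}(x,x')/(2\tau)$. So $F_0$ is injective there.

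By Alexandrov's theorem, $dF_0=A(S^+-\tau\nabla^2\Phi)$ almost everywhere, with $\|A-I\|,\|S^+-I\|\le C\tau^2$. Thus $\det dF_0\ge e^{-Cd\tau}$. The area formula on the set of approximate differentiability gives $(F_0)_\#\pi_0\le e^{Cd\tau}\pi_0$. By (14), also $\pi_\tau\le e^{Cd\tau}\pi_0$. The first term of (3) is therefore at most $Cd\tau\le\varepsilon/2$.

### D.2 Conditional Density Regularity

Fix $y$. On $[\tau/2,T']\times M$, write $q(t,x)=q_t(x\mid y)$ and $j=q\operatorname{Log}_xy/(1-t)$, and let $O=\{q>0\}$. On $O$, these functions are smooth and satisfy $\partial_tq+\operatorname{div}j=0$. Let $t^*(x)$ be the first time in $[\tau/2,T']$ at which $q(\cdot,x)$ vanishes, or $T'$ if there is none.

**Lemma D.1.** *Suppose every cut point is conjugate. There is $\delta\in[1/\bar C,\tau/4]$ such that:*

1. *The functions $q,j$ are continuous, and $q(t+s,x')\le e^{s/\delta}q(t,x)$ whenever $\operatorname{dist}(x,x')\le\delta s$. Consequently $t^*$ is $(1/\delta)$-Lipschitz.*
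2. *At $(t,x)\in O$ with $t\ge\tau$, the first and second derivatives of $q,j$ are at most $\bar Cq(t-\delta,x)$.*
3. *At $(t,x)\in O$, their first derivatives are at most $\bar Cq(t,x)/(t^*(x)-t)$.*

**Proof.** Apply (5) to (14) with $m=1$. This gives $q=W\det H$ on $O$, where $W=\det A(1,\beta)/\operatorname{vol}M$. On the closure of $O$ the geodesic minimizes on $[0,\beta]$, and $\beta-1\ge\tau/2$. Lemmas A.1 and A.2 apply after dividing the parameter by $\beta$.

They bound the inverses of $A(0,1)$ and $A(1,\beta)$ by $\bar C$. Since $A(0,1)$ represents $d\operatorname{Exp}_y$, they also bound by $\bar C$ the first two derivatives in $(t,x)$ of $\operatorname{Log}_yx$, $\operatorname{Log}_xy$, $\log W$ and $H$. Moreover $H\succeq0$, and $\partial_tH\preceq-I/\bar C$ by (4).

At a point of $\overline O\setminus O$, the time $\beta$ is a cut time, hence conjugate, so $\det H=0$. This proves continuity.

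Choose $\delta$ small. Along a path $(t+s,x_s)$ with $\|\dot x_s\|\le\delta$, the matrix $H$ then decreases and $|\frac d{ds}\log W|\le1/\delta$, as long as the path is in $O$. So $e^{-s/\delta}q$ is continuous and is nonincreasing wherever it is positive. This proves item 1.

For item 2, the positivity of $D\det_H$ and $D^2\det_H$ bounds the derivatives by
$$\bar CW\big(\det H+D\det{}_H[I]+D^2\det{}_H[I,I]\big).$$
The polynomial $\lambda\mapsto\det(H+\lambda I)$ has nonnegative coefficients, $H(t-\delta,x)\succeq H(t,x)+\delta I/\bar C$, and $W(t,x)\le eW(t-\delta,x)$. Item 2 follows.

Item 3 follows from $H(t,x)\succeq(t^*(x)-t)I/\bar C$. ∎

By (2), (14) and Lemma D.1, both $p_t$ and $p_tv$ are Lipschitz for $t\in[\tau,T]$.

### D.3 One-Step Error

Fix $t=t_k\ge\tau$, and write $F=F_k$ and $p=p_t$. Let $b(x)$ be the larger of the Lipschitz constants of $p$ and $pv$ on the closed ball $B(x,2h)$. Set
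$$\mathcal R(x)=\sup_{\|w\|\le1}\big|p_{t+h}(\operatorname{Exp}_xhw)-p+h\operatorname{div}(pv)-h\langle\operatorname{grad}p,w\rangle\big|.$$
Let $\Psi(p,z)=z^2/(p+z)$, with $\Psi(0,0)=0$.

**Lemma D.2.** *If $h\le1/\bar C$, then*
$$\mathrm{TV}(\pi_{t+h},F_\#\pi_t)\le\bar Ch^2+\bar C\int_M\big(\mathcal R+\Psi(p,hb)\big).$$

**Proof.** Let $\mathcal G=\{p>0,\ 16dhb\le p\}$. Outside $\mathcal G$, we have $p\le\bar C\Psi(p,hb)$.

For $x\in\mathcal G$, we have $p\ge p(x)/2$ on $B(x,2h)$. The Lipschitz constant of $v$ on this ball is therefore at most $4b(x)/p(x)\le1/(4dh)$. Any $x'$ with $F(x')=F(x)$ lies in the ball, so (13) shows that $F$ is injective on $\mathcal G$.

Almost everywhere on $\mathcal G$,
$$|p_{t+h}(F)-p(1-h\operatorname{div}v)|\le\mathcal R,\qquad|\det dF-1-h\operatorname{div}v|\le\bar C\big(h^2+(hb/p)^2\big).$$
Multiplying gives $|p_{t+h}(F)\det dF-p|\le\bar C(\mathcal R+h^2p+\Psi(p,hb))$. By injectivity and the area formula, every Borel set $E$ satisfies
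$$F_\#\pi_t(E)-\pi_{t+h}(E)\le\pi_t(\mathcal G^c)+\int_{\mathcal G}|p-p_{t+h}(F)\det dF| .\qquad∎$$

### D.4 Summing the Errors

Define $b_y$ and $\mathcal R_y$ as above, with $(q,j)$ in place of $(p,pv)$. The function $\Psi$ is convex, positively homogeneous of degree one, and nondecreasing in its second argument. By (2), for almost every $x$,
$$\mathcal R+\Psi(p,hb)\le\int\big(\mathcal R_y+\Psi(q,hb_y)\big)\,d\pi_1(y).$$
Differentiation under the integral is justified by the uniform Lipschitz bounds and the theorems of Rademacher and Fubini.

Divide $[\tau,T]$ into at most $\bar C$ blocks $[s+2\delta,s+3\delta)$ with $s\ge\tau/2$. Fix $x$, $y$ and a block, and put $Q=q(s,x)$. Let $2h\le\delta^2$. For $t_k$ in the block, Lemma D.1(1–2) bounds the first two derivatives of $q,j$ by $\bar CQ$ on the part of the cylinder $[t_k,t_{k+1}]\times B(x,2h)$ that lies in $O$. There are three kinds of steps.

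- If $t_k\ge t^*(x)+2h/\delta$, then $q$ vanishes on the cylinder, and the step contributes nothing.
- If $t_k\le t^*(x)-\bar Ch$, the cylinder lies in $O$, so $\mathcal R_y\le\bar Ch^2Q$. Lemma D.1(3) gives $b_y\le\bar C(q+2hb_y)/(t^*(x)-t_k)$. Absorbing the last term yields $b_y\le\bar Cq/(t^*(x)-t_k)$. Since also $b_y\le\bar CQ$,
$$\Psi(q,hb_y)\le\frac{h^2b_y^2}q\le\frac{\bar Ch^2Q}{t^*(x)-t_k}.$$
- At most $\bar C$ steps remain. By the Lipschitz bound, each contributes at most $\bar ChQ$.

The block therefore contributes at most $\bar Ch\log(1/h)\,q_s(x\mid y)$. Integrate in $x$ and $y$, and sum over the blocks. By (3) and Lemma D.2,
$$\mathrm{TV}(\pi_T,\hat\pi_T)\le\varepsilon/2+\bar Ch\log(1/h),$$
uniformly in $\pi_1$. Taking $h$ of order $(\varepsilon/\bar C)^2$ completes the proof. ∎

## E Early Stopping: Lower Bounds

### E.1 Proof of Theorem 2(b)

Here implicit constants may depend on $M$. Let $\gamma$ be a unit-speed geodesic from $y$ whose cut point $z=\gamma(b)$ is not conjugate along $\gamma$. Put $n=-\gamma'(b)$. A second minimizing geodesic from $y$ arrives at $z$ with velocity $-n'$, where $\alpha:=1-\langle n,n'\rangle>0$.

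Work in normal coordinates at $z$. Let $\xi(x)$ be the smooth local inverse of $\operatorname{Exp}_y$ with $\xi(0)=b\gamma'(0)$. Then $\|\xi(x)\|=b-\langle n,x\rangle+O(|x|^2)$. If a minimizing geodesic from $y$ arrives at a point $x$ near $z$ with unit velocity $e$, then
$$\operatorname{dist}(y,\operatorname{Exp}_xw)\le\operatorname{dist}(y,x)+\langle e,w\rangle+O(\|w\|^2).\tag{15}$$

*Step 1: On a small open cone $\mathcal C$ with vertex $0$ and axis $n$, we have $\operatorname{Log}_yx=\xi(x)$.* Otherwise there are points $x_i\to0$ with $x_i/|x_i|\to n$, reached by minimizing geodesics whose initial vectors differ from $\xi(x_i)$. A subsequence converges to a minimizing geodesic with some terminal unit velocity $e$. It differs from $\gamma$, because $\operatorname{Exp}_y$ is injective near $\xi(0)$. But (15) gives
$$b\le\|\xi(x_i)\|+|x_i|\big(\langle e,-n\rangle+o(1)\big)=b+|x_i|\big(\langle e,-n\rangle-1+o(1)\big).$$
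So $e=-n$, a contradiction.

*Step 2: After shortening $\mathcal C$, we have $q_t(x\mid y)=0$ for $x\in\mathcal C$ and $t\ge K_0|x|$, where $K_0=3/(\alpha b)$.* The supports shrink with $t$, so it suffices to take $t=K_0|x|$. The geodesic with initial vector $\xi(x)/(1-t)$ has length at least $b-|x|+tb-O(|x|^2)$. It ends at $x-tbn+O(|x|^2)$. By (15) for the second geodesic, this endpoint is within $b+|x|+(1-\alpha)tb+O(|x|^2)$ of $y$. The length exceeds this bound by at least $|x|-O(|x|^2)>0$, so the geodesic does not minimize.

*Step 3: The sampler.* Let $\pi_1=(1-\lambda)\delta_z+\lambda\delta_y$ with $\lambda\le\frac12$. For small $t$ and $x\in\mathcal C$, Step 1 and (2) show that $v(t,x)$ equals one of two fields, both smooth near $(0,0)$.

- Where $q_t(x\mid y)=0$, it is $-x/(1-t)$.
- Elsewhere it is the weighted average in (2), computed from the smooth branch $\xi$.

Both fields are $O(|x|+\lambda)$ and have derivatives $O(1)$, uniformly in $\lambda$.

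Fix $\vartheta\le\frac14$ such that, for all small $r$, the ball $B'=B(rn,2\vartheta r)$ lies in $\mathcal C$. Let $B=B(rn,\vartheta r)$. Take any grid with mesh at most $r$, and let $t_k$ be its first time at or after $2K_0r$. Up to time $t_k$, trajectories starting in $B$ move by $O(r(r+\lambda))$. So they stay in $B'$ if $\lambda$ and $r$ are small.

Each step agrees, on each of two Borel pieces, with a smooth map whose Jacobian is $1+O(h_i)$. The image $E$ of $B$ at time $t_k$ therefore satisfies
$$\operatorname{vol}E\le(1+O(r))\operatorname{vol}B .$$

Since $|x|\le2r$ on $B'$, Step 2 shows that every later step acts on these trajectories as $x\mapsto x(1-t_{i+1})/(1-t_i)$. This contraction preserves $\mathcal C$ and transports $q_t(\cdot\mid z)$ exactly. Let $E_T$ be the image at time $T$. It receives no mass from $q_T(\cdot\mid y)$. Also, $q_{t_k}(\cdot\mid z)=(1+O(r))/\operatorname{vol}M$ on $E$, by (1). Hence
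$$\pi_T(E_T)=(1-\lambda)\int_Eq_{t_k}(x\mid z)\,dx\le(1-\lambda)(1+O(r))\,\pi_0(B),$$
whereas $\hat\pi_T(E_T)\ge\pi_0(B)$.

Fix $\lambda$ small, and then $r$ small relative to $\lambda$. The theorem holds with $h_*=r$ and $c_*=\lambda\pi_0(B)/2$. ∎

### E.2 Proof of Proposition 4.2

On the torus, $q_t(\cdot\mid y)$ is the uniform density on the cube of side $1-t$ centered at $y$.

(a) Divide $\{p_{t_k}>0\}$ into finitely many Borel pieces, according to which cubes contain the point and which lifts of their centers are nearest. On each piece, $v(t_k,x)=(m-x)/(1-t_k)$ with $m$ constant. So $F_k$ acts there as a homothety of ratio $(1-t_{k+1})/(1-t_k)$.

The trajectories that remain in these sets therefore end in a set of volume at most $(1-T)^d$. Any other trajectory stops outside $\{p_t>0\}$ and stays outside, because these sets shrink. At time $T$ the cubes are disjoint, so $p_T\le(1-T)^{-d}/n$. Thus $\hat\pi_T$ is carried by a set of $\pi_T$-measure at most $1/n$.

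(b) Let $\omega=4\pi n$ and $t_k=k/n$. The half-width $(1-t_k)/2$ of the cube is a multiple of the period $2\pi/\omega$. For $k<n$, direct integration in (2) gives $p_{t_k}=1$ and
$$v(t_k,x)=\frac{\sin(\omega x_1)}{2\omega(1-t_k)}\,(1,0,\dots,0).$$
In the phase $\varphi=\omega x_1$ modulo $2\pi$, the Euler step is $\varphi\mapsto\varphi+\sin\varphi/(2(n-k))$. This map is increasing and moves every point of $(0,2\pi)$ toward $\pi$.

While $\pi/2-1/5\le|\varphi-\pi|\le\pi/2$, each step moves the phase by at least $\cos(1/5)/(2n)$. After at least $n/2$ steps, the set $\{|\varphi-\pi|\le\pi/2\}$ has therefore been mapped into $\{|\varphi-\pi|\le\pi/2-1/5\}$.

The latter set has $\hat\pi_T$-measure at least $\frac12$. Its $\pi_T$-measure is at most $\frac12-\frac1{5\pi}$, since $p_T\le1$ on it, including when $T=1$. Finally, $\frac1{5\pi}>\frac1{16}$. ∎
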